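# Lower Bounds on Continuous Coordination in Feedback-Feedforward Algorithms for Time-Varying Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback-feedforward algorithm of Xu, Gong, Ding, and Parisio for Time-Varying Resource Allocation (TVRA) coordinates $N$ agents through one dual variable per global constraint. With Local Feasibility Constraints (LFCs), its fixed-time guarantee holds only between switches. This paper determines the cost of removing that restriction when the shared feedback variables are continuous in time and the errors driven to zero are continuous definable functions, such as continuous semialgebraic ones. The feedforward laws may use global information. We construct problems with planar decisions, identical quadratic costs, one global constraint, at most three affine LFCs per agent, and a uniform Slater margin. If decisions are functions of local data and $k$ consensus variables, fixed-time tracking requires $k\ge N-1$. So does asymptotic tracking with bounded, uniformly continuous variables. If links carry different variables and vanishing errors certify optimality, a balanced cut must carry at least $\lfloor N/2\rfloor-1$ of them. In the same model, $N$ consensus variables suffice for quadratic problems with affine LFCs and one global constraint. The worst case drops to $\Theta(\log N)$ when each agent has a bounded number of LFCs with fixed normals, and to at most two for scalar agents with interval constraints.

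## I. Introduction

Time-Varying Resource Allocation (TVRA) asks a network of agents to follow the minimizer of a separable cost under a moving global constraint [1], [2]. Distributed algorithms scale because little has to be agreed upon: given the Lagrange multiplier, each agent finds its decision from its own data. Feedback-feedforward algorithms exploit this fact. Feedback drives the optimality errors to zero, and feedforward keeps them there as the problem changes.

Local Feasibility Constraints (LFCs) complicate this design, because the multiplier can then jump while the state of a differential equation cannot. A natural repair is to replace the multiplier by a few continuous variables that carry the same information. This paper shows that, in general, about one variable per agent is needed.

### A. Related works

Without LFCs, feedforward designs achieve vanishing tracking error with messages whose size does not depend on $N$ [3], [4]. Inequality constraints have been handled by barriers with growing parameters [5], [6], and recently by regularized primal-dual flows that leave a small optimality gap [7], [8]. Xu *et al.* [1] aim at the exact optimal trajectory under Slater's condition, using projection and switched feedforward laws. Their Theorem 3 states fixed-time convergence between switches, and asymptotic stability if there are finitely many switches. They report that convergence is globally fixed-time in practice.

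If the active constraints are linearly independent, the multiplier is locally Lipschitz in the data [9]. Otherwise it can jump, as is familiar from economic dispatch [10]. Robinson [11] showed that nearly dependent constraints with moving normals can also make the minimizer non-Lipschitz; see [12]. Our construction borrows this device, although our optimal trajectories are smooth. These results concern the multiplier and the minimizer themselves, and do not limit other coordination signals.

Such limits are the subject of the message space theory of Hurwicz, Mount, and Reiter, in which prices have minimal dimension for classical convex economies [13]–[15]. Much larger messages are known to be necessary under nonconvexity [16]. Our link model and the gluing argument in Lemma 4 come from this theory. Our tree of thresholds is the one behind Littlestone's mistake bounds [17], and nested discontinuities were used as a complexity measure by Hertling [18]. We know of no earlier lower bound in which continuity in time forces the signal dimension to grow with $N$ for a strongly convex problem with one global constraint.

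### B. Contributions

We study two classes of algorithms. In a *consensus scheme*, each decision is a function of local data and a common signal. In a *link scheme*, agents have internal states, links carry different signals, and the vanishing of all local errors implies optimality. In both classes the local functions are continuous and definable, and the signals are continuous in time. For one global constraint and at most three affine LFCs per agent, we prove the following worst-case bounds.

| LFCs | Consensus variables | Variables on the widest link of a path |
|---|---|---|
| Scalar agents, intervals | at most $2$ | at most $4$ |
| Planar agents, fixed normals | $\lfloor\log_2N\rfloor$ to $2\lfloor\log_2N\rfloor+7$ | $\lfloor\log_2N\rfloor-1$ to $2\lfloor\log_2N\rfloor+8$ |
| Planar agents, rotating normals | $N-1$ or $N$ | $\lfloor N/2\rfloor-1$ to $O(N)$ |

The lower bounds hold for fixed-time tracking even if each agent switches at most once. They also hold for asymptotic tracking with bounded states and uniformly continuous signals, on a single smooth non-Zeno instance that may be known in advance. Within these classes, therefore, neither restriction in [1, Theorem 3] can be removed by a better feedforward law or by adding a number of variables independent of $N$.

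The upper bounds hold in the same model, where the signal may be computed from global information. The $O(N)$ link bound is also attained by a fully distributed fixed-time algorithm, given a bound on the rates of the data.

Section II collects the background. Section III defines the model and proves the bounds, Section IV illustrates them, and Section V concludes. Supporting proofs are in Section VI.

## II. Preliminaries

### A. Notations and Graph Theory

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_X$ for the projection onto a closed convex set $X$, and $\overline Y$ for the closure of $Y$. The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are the vertices of a connected undirected graph $\mathcal G$. For a nonempty proper subset $S\subset\mathcal N$, let $\partial S$ be the set of links with exactly one end in $S$, and let $N_S=\min\{|S|,N-|S|\}$.

A binary word $w$ has length $|w|$. Its prefix of length $j$ is $w|_j$, appending the letter $c$ gives $wc$, and the empty word is $\varnothing$.

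### B. Definable Sets

**Definition 1** (Definability). An o-minimal structure is a sequence of Boolean algebras of subsets of $\mathbb R^p$, $p\ge1$, with three properties. It contains the semialgebraic sets, it is closed under products and coordinate projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. We fix one such structure and call its members *definable*. A map is definable if its graph is.

Sets obtained from definable sets by logical operations and real quantifiers are definable. The semialgebraic sets form one structure. A larger one also contains exponentials, logarithms, real powers, and analytic functions restricted to compact boxes [20].

**Lemma 1** ([19, Chs. 3 and 4]).

1. Let finitely many definable subsets of $\mathbb R^k\times\mathbb R$ be given. There is a finite partition of $\mathbb R^k$ into definable cells $C$, each with finitely many continuous functions $\phi_1<\dots<\phi_p$ on $C$, such that the following holds. Every graph of a $\phi_j$, and every open band into which these graphs cut $C\times\mathbb R$, is contained in or disjoint from each given set.
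2. Nonempty definable sets have a nonnegative integer dimension, and $\dim\emptyset=-\infty$. One has $\dim\mathbb R^k=k$ and $\dim(Y\cup Y')=\max\{\dim Y,\dim Y'\}$. If $Y\neq\emptyset$, then $\dim(\overline Y\setminus Y)<\dim Y$.

## III. Main Results

We first describe the problems and the algorithms, then prove the lower bounds, and finally show that they are nearly attained.

### A. Feedback-Feedforward Schemes with LFCs

Consider

$$
x^\star(\theta)=\arg\min_x\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=\sum_{i=1}^Nb_i,\quad x_i\in X_i. \tag{1}
$$

Here $x_i\in\mathbb R^n$, $A_i$ is a fixed nonzero row vector, and $f_i(x_i)=\frac12x_i^\top Q_ix_i+p_i^\top x_i$. The set $X_i=\{x_i\mid G_ix_i\le h_i\}$ is given by at most $M$ LFCs. Agent $i$ holds the data $\theta_i=(Q_i,p_i,G_i,h_i,b_i)$.

**Assumption 1.** The data range over a *family* $\Theta=\Theta_1\times\dots\times\Theta_N$, where each $\Theta_i$ is compact, convex, and semialgebraic. For every $\theta\in\Theta$, all $Q_i$ are positive definite, and some $x$ satisfies the global constraint with all LFCs strict.

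An *instance* is a $C^\infty$ path $\theta:[0,\infty)\to\Theta$ each of whose derivatives is bounded. Instances are special cases of the TVRA problem with LFCs in [1]. A family has *fixed normals* if every $G_i$ is constant on $\Theta_i$. Define the local response and the imbalance by

$$
R_i(\theta_i,\lambda)=\arg\min_{x_i\in X_i}\{f_i(x_i)+\lambda A_ix_i\},\qquad D(\theta,\lambda)=\sum_{i=1}^N\big(A_iR_i(\theta_i,\lambda)-b_i\big).
$$

We call $\lambda$ a *multiplier* if $R_i(\theta_i,\lambda)=x_i^\star(\theta)$ for all $i$.

**Lemma 2.** Under Assumption 1, $R_i$ and $x^\star$ are continuous and semialgebraic. The function $D(\theta,\cdot)$ is nonincreasing, and its zeros are the multipliers. They form a nonempty closed interval in $[-\Lambda,\Lambda]$, where $\Lambda$ depends only on the family.

The proof is in Appendix A.

**Definition 2** (Consensus Scheme). A consensus scheme of size $k$ consists of continuous definable maps $\chi_i:\Theta_i\times\mathbb R^k\to\mathbb R^n$. Its state $y$ is the common signal $s\in\mathbb R^k$, and its error is

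$$
E(\theta,y)=\max_i\|\chi_i(\theta_i,s)-x_i^\star(\theta)\|.
$$

**Definition 3** (Link Scheme). A link scheme has variables $s_e\in\mathbb R^{k_e}$ on each link $e$, counting both directions. Agent $i$ has an internal state $\xi_i$ of any finite dimension and a continuous definable error vector $\Phi_i(\theta_i,x_i,\xi_i,(s_e)_{e\ni i})$. For all $\theta\in\Theta$ and all values of the other arguments, we require

$$
\Phi_i=0\ \ \forall i\in\mathcal N\quad\Longrightarrow\quad x=x^\star(\theta). \tag{2}
$$

The signal is $s=(s_e)_e$, the state is $y=(s,\xi)$, and $E(\theta,y)$ is $\max_i\|\Phi_i\|$ evaluated at $x=x^\star(\theta)$. We write $k(S)=\sum_{e\in\partial S}k_e$.

**Definition 4** (Tracking). A *run* is a trajectory $y(t)$ whose signal $s(t)$ is continuous.

1. A scheme *tracks in fixed time* if there are a time $T$ and a causal rule that assigns to each instance a run with $E(\theta(t),y(t))=0$ for all $t\ge T$. Causal means that instances agreeing on $[0,t]$ receive runs agreeing on $[0,t]$.
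2. A scheme *tracks asymptotically* if each instance admits a bounded run with uniformly continuous signal and $E(\theta(t),y(t))\to0$.
3. An *encoder* is a continuous map $\sigma$ on $\Theta$ with $E(\theta,\sigma(\theta))=0$ for all $\theta$.

An encoder yields both kinds of tracking, through $y(t)=\sigma(\theta(t))$.

**Remark 1.** Definition 4 does not restrict how the run is generated. The feedback laws may be discontinuous functions of the errors, and the feedforward laws may be centralized. What is required is the design principle of [1], [4]: the feedback errors vanish along the tracked trajectory.

The algorithm of [1] fits both classes. Its stationarity error is zero exactly when $x_i=R_i(\theta_i,\lambda_i)$, so it is a consensus scheme with $\chi_i=R_i$ and $k=1$. It is also a link scheme with five variables per link. These are the dual variable and the imbalance estimate in each direction, and the link's contribution to the integrator $\zeta_i$. The estimates $\psi_i,\psi_i'$ of [1], which jump at switches, serve only the feedforward laws and are not counted.

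### B. Lower Bounds

Let $x_i=(u_i,v_i)$, $f_i(x_i)=\frac12\|x_i\|^2$, and $A_i=[1\ \ 0]$ for all $i$. Agent $N$ has $X_N=\{u\le-2\}$ and $b_N\in[-2,-1]$. Each other agent has $b_i=0$ and

$$
X_i=\{(u,v)\mid u\ge0,\ \ u+av\ge\beta,\ \ u+2av\ge\beta'\}, \tag{3}
$$

with its own data $(a,\beta,\beta')\in[0,1]\times[0,4]^2$. Call this family $\Theta^{\rm rot}$. Setting $a=1$ for all agents gives a family $\Theta^{\rm fix}$ with fixed normals.

Both families satisfy Assumption 1. Indeed, the choice $x_i=(5,0)$ for $i<N$ and $x_N=(b_N-5(N-1),0)$ leaves a slack of at least one in every LFC.

Fix a depth $d\ge1$ and put $\eta=2^{-d-1}$. Words of length less than $d$ are *nodes*, and words of length $d$ are *leaves*. Give the nodes the thresholds

$$
q_\varnothing=\tfrac32,\qquad q_{w0}=q_w+2^{-|w|-2},\qquad q_{w1}=q_w-2^{-|w|-2}. \tag{4}
$$

For an amplitude $\epsilon\in[0,1]$ and a position $\omega\in[0,1]$, define

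$$
\vartheta_w(\epsilon)=\big(a,\ a^2q_w,\ a^2(2q_w-\eta\epsilon)\big),\qquad z_w(\epsilon,\omega)=\big(a^2\eta\epsilon\omega,\ a(q_w-\eta\epsilon\omega)\big), \tag{5}
$$

where $a=\epsilon$ in $\Theta^{\rm rot}$ and $a=1$ in $\Theta^{\rm fix}$. For $\epsilon>0$, the set (3) with data $\vartheta_w(\epsilon)$ has a short edge from $z_w(\epsilon,0)$ to $z_w(\epsilon,1)$. The endpoint at which the agent sits will reveal whether the multiplier is above or below $q_w$.

Each node $w$ is given a set $I_w\subset\mathcal N\setminus\{N\}$ of *carriers*. For a consensus scheme, $I_w$ is one agent. For a link scheme and a set $S$, it consists of one agent in $S$ and one outside.

In $\Theta^{\rm fix}$, distinct nodes have disjoint sets of carriers. In $\Theta^{\rm rot}$, nodes of equal length share their carriers, and nodes of different lengths have disjoint ones. Sharing is possible because $\vartheta_w(0)=0$ for every $w$ in that family. Since each side of a cut has at least $N_S-1$ agents other than $N$, the following depths are available:

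$$
\begin{array}{c|cc}
d&\text{consensus scheme}&\text{link scheme}\\\hline
\Theta^{\rm rot}&N-1&N_S-1\\
\Theta^{\rm fix}&\lfloor\log_2N\rfloor&\lfloor\log_2N_S\rfloor
\end{array} \tag{6}
$$

A *configuration* assigns a pair $(\epsilon_w,\omega_w)\in[0,1]^2$ to each node, subject to two rules. Call $w$ *awake* if $\epsilon_w>0$.

- Of any two awake nodes, one is a prefix of the other.
- If $w$ and $w'$ are awake and $wc$ is a prefix of $w'$, then $\omega_w=c$.

A configuration determines the data as follows. A carrier of an awake node $w$ has data $\vartheta_w(\epsilon_w)$. Every other agent $i<N$ has data $\vartheta_w(0)$, where $w$ is a node that it carries, or $w=\varnothing$ if it carries none. Finally,

$$
b_N=-2+\sum_w|I_w|\,[1\ \ 0]\,z_w(\epsilon_w,\omega_w). \tag{7}
$$

The sum lies in $[0,2d\eta]\subset[0,1]$, so these data belong to the family.

**Lemma 3.** In every configuration, $x_N^\star=(-2,0)$, and the carriers of an awake node $w$ have $x_i^\star=z_w(\epsilon_w,\omega_w)$. Every other agent, with data $\vartheta_w(0)$, has $x_i^\star=z_w(0,0)$.

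The proof is in Appendix B. Note that the data of a carrier do not reveal $\omega_w$, which enters only through $b_N$.

To treat both classes together, put $\hat s=s$ for a consensus scheme. For a link scheme, put $\hat s=(s_e)_{e\in\partial S}$ and $k=k(S)$. In either case $\hat s\in\mathbb R^k$.

**Lemma 4.** For each node $w$ there are disjoint definable sets $B_w^0,B_w^1\subset\mathbb R^k\times(0,1]$ with the following property. If $\theta$ comes from a configuration with $\epsilon_w>0$ and $\omega_w=c\in\{0,1\}$, and $E(\theta,y)=0$, then $(\hat s,\epsilon_w)\in B_w^c$.

*Proof.* For a consensus scheme with $I_w=\{i\}$, take

$$
B_w^c=\{(\hat s,\epsilon)\mid\chi_i(\vartheta_w(\epsilon),\hat s)=z_w(\epsilon,c)\}.
$$

These sets are disjoint because $z_w(\epsilon,0)\ne z_w(\epsilon,1)$ for $\epsilon>0$.

For a link scheme, put $S_0=S$ and $S_1=\mathcal N\setminus S$. Let $(\hat s,\epsilon)\in B_w^c$ if one can choose data, decisions, and internal states for the agents of $S_c$, and variables for the links inside $S_c$, so that:

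- $\Phi_i=0$ for all $i\in S_c$ when the cut carries $\hat s$;
- the carrier of $w$ in $S_c$ has data $\vartheta_w(\epsilon)$ and decision $z_w(\epsilon,c)$.

These sets are definable. Suppose a point lies in both, and combine the two choices. The combined data lie in the product $\Theta$ and all errors vanish, so the combined decision is optimal by (2). The two carriers have identical data and hence the same response to a multiplier. Their decisions differ, which is a contradiction.

In both cases the stated property follows from Lemma 3. ∎

We next describe the signals from which every continuation of the tree can be followed without a jump. Set $W_\ell=\mathbb R^k$ for each leaf $\ell$. For a node $w$, define recursively

$$
V_w^c=B_w^c\cap\big(W_{wc}\times(0,1]\big),\qquad W_w=\big\{\hat s\mid(\hat s,0)\in\overline{V_w^0}\cap\overline{V_w^1}\big\}. \tag{8}
$$

All these sets are definable. Each level of the tree costs one dimension.

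**Lemma 5.** For every node $w$, $\dim W_w\le k-(d-|w|)$. In particular, $W_\varnothing$ is empty if $k<d$.

*Proof.* Put $W=W_{w0}\cup W_{w1}$. By induction from the leaves, it suffices to show that $W_w$ is empty or $\dim W_w<\dim W$.

Apply Lemma 1 to $V_w^0$, $V_w^1$, and $W\times\{0\}$. Let $\mathcal C$ be the collection of cells that meet $W$. Over $C\in\mathcal C$, one of the graphs must be $C\times\{0\}$, and $C\subset W$. The band directly above this graph is

$$
\{(\hat s,\epsilon)\mid\hat s\in C,\ 0<\epsilon<\phi_C(\hat s)\},
$$

where $\phi_C$ is positive and continuous, or identically infinite. Since $V_w^0$ and $V_w^1$ are disjoint, this band misses at least one of them.

We claim that

$$
W_w\subset\bigcup_{C\in\mathcal C}(\overline C\setminus C). \tag{9}
$$

Suppose $\hat s\in W_w$ lies outside the right-hand side. By (8), $\hat s\in\overline W$. Hence $\hat s$ belongs to one cell $C\in\mathcal C$ and to the closure of no other. Choose a neighborhood $U$ of $\hat s$ and $\epsilon_0>0$ such that $U\cap W\subset C$ and $\phi_C>\epsilon_0$ on $U\cap C$.

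Then $(U\cap W)\times(0,\epsilon_0)$ lies in the band over $C$. Both $V_w^c$ lie in $W\times(0,1]$, so one of them misses $U\times(-\epsilon_0,\epsilon_0)$. This contradicts $\hat s\in W_w$ and proves (9).

By Lemma 1, each set in the finite union (9) has dimension less than $\dim W$. ∎

**Theorem 1.** Consider a scheme that tracks in fixed time or tracks asymptotically, and let $S$ be any nonempty proper subset of $\mathcal N$.

1. On $\Theta^{\rm rot}$, a consensus scheme has $k\ge N-1$, and a link scheme has $k(S)\ge N_S-1$.
2. On $\Theta^{\rm fix}$, a consensus scheme has $k\ge\lfloor\log_2N\rfloor$, and a link scheme has $k(S)\ge\lfloor\log_2N_S\rfloor$.
3. These bounds use only instances whose optimal trajectory is $C^\infty$ with bounded derivatives. In the fixed-time case, each agent's optimal active set changes at most once. In the asymptotic case, each bound follows from one instance, chosen independently of the scheme, with a bounded number of switches per unit time.

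*Proof.* Take $d$ from (6). There is nothing to prove if $d=0$. Suppose $k<d$, so that $W_\varnothing$ is empty by Lemma 5.

*Fixed-time tracking.* Fix $T$ and the causal rule. Let $\varphi_0:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$.

For $j=0,\dots,d$, we construct a word $w$ of length $j$, a time $t_j\ge T$, and an instance with the following properties:

- from $t_j$ onward, the awake nodes are the proper prefixes of $w$;
- the position of each such prefix is the letter that follows it in $w$;
- the assigned run satisfies $\hat s(t_j)\notin W_w$.

For $j=0$, take $t_0=T$ and the constant instance with no awake node.

Suppose stage $j<d$ has been reached. By (8), there are a letter $c$ and a neighborhood $U$ of $(\hat s(t_j),0)$ that misses $V_w^c$. Modify the instance by setting

$$
\epsilon_w(t)=\varphi_0(t-t_j),\qquad\omega_w=c.
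$$

This gives a configuration at every time. The data on $[0,t_j]$ are unchanged, so causality preserves $\hat s(t_j)$. By continuity, the new run has $(\hat s(t_{j+1}),\epsilon_w(t_{j+1}))\in U$ for some $t_{j+1}>t_j$. The error at that time is zero, so this point lies in $B_w^c$ by Lemma 4. It is not in $V_w^c$, and therefore $\hat s(t_{j+1})\notin W_{wc}$.

Stage $d$ contradicts $W_\ell=\mathbb R^k$.

*Asymptotic tracking: the instance.* Enumerate the tuples $\nu=(\nu_1,\dots,\nu_{d+1})$ of positive integers. The $p$th tuple defines an episode starting at time $p$. For $1\le j\le d$, put

$$
\delta_j=5^{-(\nu_1+\dots+\nu_j)},\qquad\bar\epsilon_j=e^{-1/\delta_j}.
$$

These numbers depend only on $\nu_1,\dots,\nu_j$ and tend to zero as $\nu_j\to\infty$. The last index $\nu_{d+1}$ makes each episode recur infinitely often.

Within an episode, each node $w$ of length $j-1$ has a time window $J_w$ of length $\delta_j$. The window $J_\varnothing$ starts the episode. If $j<d$, place $J_{w0}$ inside the second fifth of $J_w$ and $J_{w1}$ inside the fourth fifth.

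Choose smooth functions $\varphi,\psi:\mathbb R\to[0,1]$. Let $\varphi$ be positive exactly on $(0,1)$ and equal to one on $[\frac15,\frac45]$. Let $\psi$ be zero exactly on $(-\infty,\frac25]$ and one exactly on $[\frac35,\infty)$. On $J_w$, with relative time $\tau\in[0,1]$, set

$$
\epsilon_w=\bar\epsilon_j\varphi(\tau),\qquad\omega_w=\psi(\tau).
$$

Outside its windows, $w$ has amplitude zero.

The nesting of the windows gives a configuration at every time. By (5) and (7), the data are polynomials in the quantities $\epsilon_w$ and $\epsilon_w\omega_w$. These are smooth, with $r$th derivatives of order $\delta_j^{-r}e^{-1/\delta_j}$, which is bounded over all episodes. We have thus defined an instance.

For a leaf $\ell$, let $t(\ell,\nu)$ be the midpoint of the second or fourth fifth of $J_{\ell|_{d-1}}$, according as $\ell_d$ is $0$ or $1$. Let $\theta^j(\ell)$ denote the data in which $\ell|_{r-1}$ has amplitude $\bar\epsilon_r$ and position $\ell_r$ for $1\le r\le j$, and no other node is awake. Then

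$$
\theta(t(\ell,\nu))=\theta^d(\ell),\qquad|t(\ell,\nu)-t(\ell',\nu)|\le\delta_r\ \text{ if }\ \ell|_{r-1}=\ell'|_{r-1}. \tag{10}
$$

*Asymptotic tracking: the limits.* Suppose a bounded run has $E\to0$ on this instance, and its signal has a modulus of uniform continuity $\varpi$. For $j=d,\dots,0$ and every $(\nu_1,\dots,\nu_j)$, we construct states $y^j(\ell)$, one for each leaf, in the closure of the range of the run. They will satisfy:

- (a) $E(\theta^j(\ell),y^j(\ell))=0$;
- (b) $\hat s^j(\ell)\in W_{\ell|_j}$;
- (c) $\|\hat s^j(\ell)-\hat s^j(\ell')\|\le\varpi(\delta_r)$ whenever $1\le r\le j$ and $\ell|_{r-1}=\ell'|_{r-1}$.

For $j=d$, let $\nu_{d+1}\to\infty$ along a subsequence on which the $2^d$ states $y(t(\ell,\nu))$ converge, and take their limits. The times tend to infinity, so (10) and the continuity of $E$ give (a) and (c). Property (b) is trivial.

To pass from $j$ to $j-1$, fix $\nu_1,\dots,\nu_{j-1}$. Let $\nu_j\to\infty$ along a subsequence on which all $y^j(\ell)$ converge, and call the limits $y^{j-1}(\ell)$. Since $\theta^j(\ell)\to\theta^{j-1}(\ell)$, properties (a) and (c) persist.

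For (b), let $w$ have length $j-1$. By (c) with $r=j$, all leaves extending $w$ have the same limiting signal $\hat s$. If $\ell$ extends $wc$, then (a), (b), and Lemma 4 give $(\hat s^j(\ell),\bar\epsilon_j)\in V_w^c$. Thus $(\hat s,0)\in\overline{V_w^c}$ for both letters $c$, which means $\hat s\in W_w$.

At $j=0$, property (b) contradicts the emptiness of $W_\varnothing$.

*Statement 3.* By Lemma 3, $x^\star$ is also polynomial in $\epsilon_w$ and $\epsilon_w\omega_w$, so it is smooth with bounded derivatives. At $z_w(\epsilon,\omega)$, the three LFCs have slacks

$$
a^2\eta\epsilon\omega,\qquad0,\qquad a^2\eta\epsilon(1-\omega). \tag{11}
$$

In the first construction, an agent's active set therefore changes only when its node wakes. In the second, each window contributes four switching instants, giving at most $4(2^d-1)$ per episode. ∎

**Remark 2.** At every instant, a single number, the multiplier, determines and certifies the optimal allocation. The bounds are caused by the need to move continuously. The two families differ because an agent with rotating LFCs can acquire any threshold through an arbitrarily small change of its data. One such agent does the work of an entire level of the tree.

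**Remark 3.** Theorem 1 does not cover approximate tracking, feedback errors that remain nonzero, or feedback signals that jump. In particular, it does not cover a multiplier carried by the equivalent control of a chattering signum term.

The asymptotic statement also excludes unboundedly growing parameters, as in [5], [6]. In the fixed-time statement, allowing the maps $\chi_i$ to depend continuously and definably on $t$ lowers the bound by at most one, since $t$ can be appended to the signal.

### C. Upper Bounds

The logarithmic bound rests on a binary search whose record is continuous in the data.

**Lemma 6.** Let Assumption 1 hold, and let $\mu_1,\dots,\mu_K:\Theta\to\mathbb R$ be continuous. Suppose that at every $\theta$ at least one of them is a multiplier, and put $J=\lfloor\log_2K\rfloor$. Then there are a consensus scheme of size $2J+1$ and a link scheme with all $k_e\le2J+2$, both with encoders.

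The proof is in Appendix C.

**Theorem 2.** Under Assumption 1, there are semialgebraic schemes with encoders of the following sizes.

1. For every family, $k=N$ and $k_e\le P$, where $P$ is the number of data entries that vary over $\Theta$. If a bound $L$ on the rates of these entries is known, the link scheme is realized by a distributed algorithm. That algorithm has $x(t)=x^\star(\theta(t))$ for all $t\ge\frac\pi2\operatorname{diam}\mathcal G$, from any initial state.
2. For fixed normals, $k\le2\lfloor\log_2N\rfloor+2M+1$ and $k_e\le2\lfloor\log_2N\rfloor+2M+2$.
3. For $n=1$ and LFCs of the form $\underline x_i\le x_i\le\overline x_i$, $k=2$ and $k_e\le4$.

*Proof.* 1) Encode $s_i=A_ix_i^\star$ and let

$$
\chi_i(\theta_i,s)=\arg\min_{x_i\in X_i}\{f_i(x_i)+\Lambda|A_ix_i-s_i|\}.
$$

This map is continuous and semialgebraic by the argument of Appendix A. For a multiplier $\lambda$, the objective is at least $f_i(x_i)+\lambda(A_ix_i-s_i)\ge f_i(x_i^\star)$, with equality at $x_i^\star$. Hence $\chi_i=x_i^\star$.

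For the link scheme, agent $i$ keeps a copy $\hat\theta_i^j$ of the varying entries of each $\theta_j$, and uses its own data for $j=i$. For $j\ne i$, it follows a fixed neighbor $i'$ that is closer to $j$. Entry by entry,

$$
\dot{\hat\theta}_i^j=-(L+1)(1+e^2)\operatorname{sign}(e),\qquad e=\hat\theta_i^j-\hat\theta_{i'}^j,\qquad x_i=x_i^\star(\mathcal P_\Theta(\hat\theta_i)). \tag{12}
$$

Each copy moves toward the one it follows, so Filippov solutions are bounded and exist for all time. Once the copy at $i'$ is exact, $\frac{d}{dt}|e|\le-(1+e^2)$ while $e\neq0$. Thus $e$ reaches zero within time $\pi/2$ and stays there. Induction on the distance to $j$ gives the settling time.

Each link carries at most one copy of each entry. Take as local errors the differences between these link variables and the agent's own copies, together with $x_i-x_i^\star(\mathcal P_\Theta(\hat\theta_i))$. Then (2) holds, and exact copies provide an encoder.

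2) Consider an agent $i$ and a set $F$ of rows of $G_i$ whose span does not contain $A_i$. Choose a constant vector $\zeta_{i,F}$ that is annihilated by these rows and has $A_i\zeta_{i,F}=1$. This gives at most $2^MN$ continuous functions

$$
\mu_{i,F}(\theta)=-\zeta_{i,F}^\top\nabla f_i(x_i^\star(\theta)).
$$

Let $\lambda$ be the largest multiplier at $\theta$. For each $i$, the KKT conditions give

$$
\nabla f_i(x_i^\star)+\lambda A_i^\top+\sum_{m\in F_i}\kappa_{i,m}G_{i,m}^\top=0, \tag{13}
$$

where $F_i$ is a set of active rows and all $\kappa_{i,m}>0$. If every $A_i$ were in the span of the rows in $F_i$, a small change of the $\kappa_{i,m}$ would allow a larger $\lambda$. So some $A_i$ is not. Multiplying (13) by $\zeta_{i,F_i}^\top$ for that agent yields $\lambda=\mu_{i,F_i}(\theta)$. Lemma 6 now applies with $J\le M+\lfloor\log_2N\rfloor$.

3) Rescale the decisions so that $A_i=1$. Slater's condition gives $\underline x_i<\overline x_i$. Put

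$$
\mu_i=-f_i'(x_i^\star),\qquad\tau_i=\frac{2x_i^\star-\underline x_i-\overline x_i}{\overline x_i-\underline x_i},\qquad\Omega=\max_i\mu_i-\min_i\mu_i,
$$

and define the continuous functions

$$
\lambda^+=\min_i\{\mu_i+\Omega\max(-\tau_i,0)\},\qquad\lambda^-=\max_i\{\mu_i-\Omega\max(\tau_i,0)\}. \tag{14}
$$

The set $\{\lambda\mid R_i(\theta_i,\lambda)=x_i^\star\}$ is $[\mu_i,\infty)$ if $\tau_i=-1$, is $(-\infty,\mu_i]$ if $\tau_i=1$, and is $\{\mu_i\}$ otherwise. Projecting any multiplier onto $[\min_i\mu_i,\max_i\mu_i]$ therefore gives a multiplier $\lambda$. Checking each term of (14) shows that $\lambda^-\le\lambda\le\lambda^+$.

If $\tau_i\ge0$, then $\lambda\le\lambda^+\le\mu_i$, so $R_i(\theta_i,\lambda^+)=x_i^\star$. In addition, $R_i(\theta_i,\lambda^-)\ge x_i^\star\ge(\underline x_i+\overline x_i)/2$. The case $\tau_i\le0$ is symmetric. In both cases,

$$
x_i^\star=\operatorname{median}\Big\{R_i(\theta_i,\lambda^+),\ \frac{\underline x_i+\overline x_i}2,\ R_i(\theta_i,\lambda^-)\Big\}, \tag{15}
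$$

which is a consensus scheme of size two.

If some $|\tau_i|<1$, then $\lambda=\mu_i$ equals $\lambda^+$ or $\lambda^-$. If all $|\tau_i|=1$, then $\lambda^+$ lies in every one of the sets above and is a multiplier. Lemma 6 with $K=2$ gives the link scheme. ∎

**Remark 4.** For $\Theta^{\rm rot}$ we have $P=3N-2$. On a path, sending all data to all agents is thus optimal among link schemes, up to a factor that tends to six. The smaller encoders in Theorem 2 show that the lower bounds are sharp in order within the model. We do not provide distributed dynamics that generate those signals.

## IV. Case Studies

This section works through two small examples and evaluates the bounds on the power system network of [1]. No simulations are involved.

### A. Numerical Examples

Take two scalar agents with $A_i=1$, $X_i=[0,1]$, $f_1=\frac12x_1^2$, and $f_2=\frac12x_2^2+2x_2$. Let the total demand $b$ increase through $1$. The multiplier is $-b$ before the crossing and $-1-b$ after it, so it jumps from $-1$ to $-2$. The pair $(\lambda^-,\lambda^+)$ in (14) passes continuously through $(-2,-1)$, and (15) remains exact. One extra variable repairs this jump.

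Next take $\Theta^{\rm rot}$ with $N=3$, $d=2$, and a scalar signal. Agent 1 wakes with threshold $3/2$. Agent 2 then wakes with threshold $7/4$ or $5/4$, depending on the position of agent 1.

To be ready for both positions of agent 2, the signal must lie in $W_0$ or $W_1$, respectively. These sets are finite by Lemma 5. At each of their points, definability prevents agent 1 from selecting both of its endpoints at arbitrarily small amplitudes. Hence no value of the signal is ready for all four outcomes.

### B. Power System Application

The frequency response unit in [1] has $N=60$ scalar assets with interval limits. As long as Slater's condition holds, two continuous consensus variables determine its optimal allocation through every switch.

Suppose instead that each asset has two decisions, such as active and reactive power, and up to three affine limits. A consensus scheme for all such problems with given limit directions needs between $5$ and $17$ variables in the worst case. If the directions may vary with time, it needs $59$ or $60$.

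In the network of [1], agents $i$ and $j$ are linked when $1\le|i-j|\le3$, so the middle cut has six links. On $\Theta^{\rm rot}$, Theorem 1 excludes every link scheme with at most five variables per link once $N\ge64$. For $N=600$, some link must carry at least $50$.

## V. Conclusions

We have bounded the number of continuous variables that definable feedback-feedforward schemes need in order to track through switches. For quadratic TVRA with affine LFCs and one global constraint, the worst-case number of consensus variables is $N-1$ or $N$. It is $\Theta(\log N)$ for a bounded number of LFCs per agent with fixed normals, and at most two for scalar agents with interval constraints. The lower bounds also hold, in the same orders, across balanced cuts when the local errors certify optimality. It remains open to close the factor of two for fixed normals and to generate the logarithmic signal by distributed dynamics.

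## VI. Appendix

### A. Proof of Lemma 2

Let $(\theta_i^r,\lambda^r)\to(\theta_i,\lambda)$. Strictly feasible points are dense in $X_i(\theta_i)$, and each is feasible for $\theta_i^r$ when $r$ is large. Comparison with one such point, together with uniform strong convexity, bounds the responses $R_i(\theta_i^r,\lambda^r)$. Every cluster point is feasible for $\theta_i$ and no worse than any strictly feasible point. It is therefore the unique minimizer, which proves that $R_i$ is continuous. The graphs of $R_i$ and $x^\star$ are given by quantified polynomial inequalities, so they are semialgebraic.

For responses $x,x'$ to $\lambda,\lambda'$, adding the two optimality conditions gives

$$
(x-x')^\top Q_i(x-x')\le-(\lambda-\lambda')A_i(x-x').
$$

Hence $D(\theta,\cdot)$ is nonincreasing. If $D(\theta,\lambda)=0$, the responses are feasible for (1) and minimize its Lagrangian, so they are optimal. The converse is immediate.

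As $\lambda\to+\infty$, $A_iR_i$ tends to $\inf_{X_i}A_ix_i$. As $\lambda\to-\infty$, it tends to the supremum. Slater's condition and $A_i\ne0$ thus give $D(\theta,-\Lambda)>0>D(\theta,\Lambda)$ for large $\Lambda$. By continuity, monotonicity, and compactness, one $\Lambda$ serves all of $\Theta$. This proves the statement about multipliers.

Finally, if $\theta^r\to\theta$, every cluster point of a corresponding sequence of multipliers is a zero of $D(\theta,\cdot)$. The continuity of $x^\star$ follows from that of the $R_i$. ∎

### B. Proof of Lemma 3

Consider an agent with data $\vartheta_w(\epsilon)$, and write $q=q_w$ and $\rho=\eta\epsilon$. By (4), $q\in[1+2\eta,2-2\eta]$. By (11), $z_w(\epsilon,\omega)$ is feasible. It is the response to $\lambda$ exactly when

$$
z_w(\epsilon,\omega)+(\lambda,0)=\big(\lambda+a^2\rho\omega,\ a(q-\rho\omega)\big)
$$

is a nonnegative combination of those inward normals $(1,0)$, $(1,a)$, $(1,2a)$ whose constraints are active. This holds in three cases.

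- (i) If $\lambda=q-\rho\omega(1+a^2)$, the vector is $(q-\rho\omega)(1,a)$.
- (ii) If $\omega=0$ and $\lambda\ge q$, it is $q(1,a)+(\lambda-q)(1,0)$.
- (iii) If $\omega=1$ and $1\le\lambda\le q-2\rho$, then $(q-\rho)/2\le\lambda+a^2\rho\le q-\rho$. The vector is therefore a nonnegative combination of $(1,a)$ and $(1,2a)$.

When $\epsilon=0$, the point $z_w(0,\omega)$ does not depend on $\omega$. By (ii) and (iii), it is then the response to every $\lambda\ge1$. Agent $N$ responds with $(-2,0)$ to every $\lambda\le2$.

If no node is awake, take $\lambda=1$. Otherwise let $w'$ be the longest awake node, and take $\lambda$ from (i) for $w'$. Then

$$
\lambda\in[q_{w'}-2\eta,q_{w'}]\subset[1,2].
$$

Let $w$ be another awake node. If $\omega_w=0$, then $w'$ extends $w0$, and (4) gives

$$
q_{w'}-q_w\ge2^{-|w|-2}-\sum_{r=|w|+1}^{|w'|-1}2^{-r-2}=2^{-|w'|-1}\ge2\eta.
$$

So $\lambda\ge q_w$, and (ii) applies. If $\omega_w=1$, the same estimate gives $\lambda\le q_{w'}\le q_w-2\eta$, and (iii) applies.

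All the stated decisions are thus responses to one $\lambda$. They satisfy the global constraint by (7), so they are optimal by Lemma 2. ∎

### C. Proof of Lemma 6

*Encoder.* Sort the functions pointwise so that $\mu_1\le\dots\le\mu_K$. This preserves continuity. Let $\Gamma$ bound their absolute values.

Run a binary search over the indices. At step $j=0,1,\dots$, let $\lambda_j$ be the value at a fixed middle index of the remaining range. Stop if $D(\theta,\lambda_j)=0$. Otherwise retain the larger indices if $D(\theta,\lambda_j)>0$, and the smaller ones if it is negative. By Lemma 2, the range always contains a multiplier, so the search stops by step $J$. After it stops, repeat the last value.

For $1\le j\le J+1$, define

$$
\gamma_j=\min_{0\le r<j}\ \max_i\|R_i(\theta_i,\lambda_r)-x_i^\star\|.
$$

Then $\gamma_{J+1}=0$. The signal is

$$
s=(\lambda_0,\gamma_1,\alpha_1,\dots,\gamma_J,\alpha_J),\qquad\alpha_j=\gamma_j\lambda_j.
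$$

To check continuity, suppose the search at $\theta^0$ stops at step $j_0$. The earlier signs of $D$ are strict, so near $\theta^0$ the search visits the same indices at steps $0,\dots,j_0$. Hence $\lambda_0,\dots,\lambda_{j_0}$ and $\gamma_1,\dots,\gamma_{j_0+1}$ are continuous at $\theta^0$, and $\gamma_{j_0+1}(\theta^0)=0$. For $j>j_0$, we have $0\le\gamma_j\le\gamma_{j_0+1}$ and $|\alpha_j|\le\Gamma\gamma_j$. The remaining entries are therefore continuous at $\theta^0$ as well.

*Consensus scheme.* For an arbitrary signal, put $\hat\lambda_0=\lambda_0$. For $j\ge1$, put $\hat\lambda_j=\mathcal P_{[-\Gamma,\Gamma]}(\alpha_j/\gamma_j)$ if $\gamma_j\neq0$, and $\hat\lambda_j=0$ otherwise.

Agent $i$ sets $\hat x_0=R_i(\theta_i,\hat\lambda_0)$. It obtains $\hat x_j$ by projecting $R_i(\theta_i,\hat\lambda_j)$ onto the ball with center $\hat x_{j-1}$ and radius $2^{j-1}|\gamma_j|$. Let $\chi_i=\hat x_J$. This map is semialgebraic. It is continuous because $\hat\lambda_j$ is discontinuous only where the radius vanishes.

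At the encoded signal, we claim that $\|\hat x_j-x_i^\star\|\le2^j\gamma_{j+1}$. This is clear for $j=0$. If it holds for $j-1$, then $x_i^\star$ lies in the $j$th ball, and so

$$
\|\hat x_j-x_i^\star\|\le\min\big\{2^j\gamma_j,\ \|R_i(\theta_i,\hat\lambda_j)-x_i^\star\|\big\}\le2^j\gamma_{j+1}.
$$

The last step uses $\hat\lambda_j=\lambda_j$ when $\gamma_j>0$. Taking $j=J$ gives $\chi_i=x_i^\star$.

*Link scheme.* Fix a spanning tree. Each of its links carries a copy of $s$ and a signed flow, and each agent keeps an internal copy of $s$. The errors of agent $i$ are:

- the differences between its copy and those on its tree links;
- the difference between $A_ix_i-b_i$ and its net outflow;
- for $j=0,\dots,J$, the positive part of $\min\{|\gamma_j|,\|x_i-R_i(\theta_i,\hat\lambda_j)\|\}-|\gamma_{j+1}|$, with the conventions $\gamma_0=\infty$ and $\gamma_{J+1}=0$.

These functions are continuous and semialgebraic. Suppose they all vanish. Then the copies agree and the global constraint holds. Take the least $j\ge0$ with $\gamma_{j+1}=0$. Since $\gamma_j\ne0$, the last group of errors gives $x_i=R_i(\theta_i,\hat\lambda_j)$ for every $i$. By Lemma 2, $x$ is optimal, which proves (2).

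Conversely, all errors vanish at $x^\star$ with the encoded signal and the unique balancing flows on the tree. These flows are sums of terms $A_ix_i^\star-b_i$, so they are continuous in $\theta$. ∎
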